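# A Converse to Group Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure, approximate and Gaussian differential privacy are all instances of $f$-differential privacy ($f$-DP), whose parameter is a trade-off function. We ask how much more data a statistical task can require when $f$-DP is replaced by $g$-DP. Let $D_f(\alpha)$ be the number of records that must change, under $f$-DP, before an event of probability $\alpha$ can reach probability $1/2$. Group privacy shows that the sample size may have to grow by a factor of order $\sup_\alpha D_g(\alpha)/D_f(\alpha)$.

We prove a converse. Every $f$-DP mechanism on $n$ samples can be simulated by a $g$-DP mechanism at this cost, up to an explicit irregularity factor of $f$. The target $g$ is arbitrary, and the source $f$ need only imply $(1,n^{-2})$-DP. The irregularity factor is bounded by a universal constant for pure DP, Gaussian DP and $(1,\delta)$-DP, so the theorem gives the optimal cost of converting each of these to any other guarantee. For example, reducing $\delta$ to $\delta'$ costs a factor of order $\log(1/\delta')/\log(1/\delta)$, whereas the known general reduction roughly squares the sample size. Two examples show that neither the assumption on $f$ nor the irregularity factor can be removed.

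## 1 Introduction

An analyst who adopts differential privacy must choose among several definitions, including pure DP [DMNS06], approximate DP [DKM+06] and the concentrated variants [BS16, BDRS18]. Dong, Roth and Su [DRS22] gave a common language for such guarantees. A mechanism is $f$-DP if every test between two neighboring datasets with type I error $\alpha$ has type II error at least $f(\alpha)$. Gaussian differential privacy (GDP) is the case in which $f$ comes from two shifted normal distributions.

This language says when one guarantee implies another. It does not say what the difference between two guarantees costs in data. In their closing discussion, Dong, Roth and Su ask how statistical efficiency trades against the attacker's two error rates, and they propose $f$-DP as a setting for minimax estimation. We study the following form of this question.

> Suppose that a statistical task can be solved under $f$-DP with $n$ samples. How many samples suffice, whatever the task, to solve it under $g$-DP?

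The standard way of trading data for privacy is subsampling [KLN+11, BBG18]. It divides the attacker's advantage by the same factor at every type I error. It therefore improves $\delta$ only linearly, never produces pure DP from approximate DP, and in general does not improve the parameter of GDP.

Other general conversions lose polynomial factors. Answering a question from [BLM20], Bun et al. [BGH+23] reduce $\delta$ for any task with finitely many outputs, with a nearly quadratic increase in sample size. Blanc, Pires and Pitassi [BPP25] show that a broad axiomatic class of privacy measures can be converted to DP at polynomial cost. For query release, Bun and Steinke [BS16] convert concentrated DP to pure DP at quadratic cost. Post-processing can also remove $\delta$, provided that it is already very small relative to the size of the output space [LWMW25].

In the other direction, group privacy gives simple lower bounds through packing arguments [HT10, BS16]. This paper shows that, for a broad class of guarantees, these lower bounds give the correct worst-case cost.

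### 1.1 Our Contributions

**An Exchange Theorem.** The *group profile* $D_f(\alpha)$ is the number of iterations of $1-f$ needed to move from $\alpha$ to $1/2$. For tasks with at most $N$ outputs, put
$$
\rho_N(f,g)=\max\Big\{1,\ \sup_{1/N\le\alpha\le1/4}\frac{D_g(\alpha)}{D_f(\alpha)}\Big\}.\tag{1}
$$
Suppose that $f$-DP implies $(1,n^{-2})$-DP. Theorem 3.1 shows that the worst-case factor by which the sample size must grow lies between constant multiples of $\rho_N(f,g)$ and $\kappa_f\,\rho_N(f,g)$. Here $\kappa_f$ measures the irregularity of the source, and nothing is assumed about the target. The upper bound comes from one simulation that preserves the output distribution, in total variation, for all populations at once.

**Group Privacy for Groups Chosen from the Output.** The main technical tool is Theorem 3.5. After subsampling at a rate of order $1/L$, a group of $jL$ records costs only $j$ iterations of $1-f$, up to an explicit prefactor. This holds even if the group is chosen after the output is seen.

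**Optimal Conversions Between the Standard Definitions.** Corollary 4.1 evaluates the rates for pure, Gaussian and approximate DP. For instance, $(1,n^{-2})$-DP and $(1,n^{-100})$-DP have the same statistical power up to a constant factor in sample size.

**Two Separations.** When $\varepsilon$ is very small, replacing $\delta$ by a constant power of itself can nearly square the sample size. When $\mu$ is constant, replacing $\mu$-GDP by $(\mu/2)$-GDP can cost a factor $e^{\Omega(\sqrt{\log n})}$. These examples show that both qualifications in the exchange theorem are needed.

All results concern sample size. The simulation is not computationally efficient.

## 2 Exchange Rates and Their Basic Properties

Section 2.1 restates $f$-DP in a form suited to subsampling. Section 2.2 introduces the group profile, and Section 2.3 defines the exchange rate and bounds it from below. Proofs are in Appendix A. We use the following notation.

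- **Datasets.** Records lie in a finite set $X$, whose size enters none of the bounds. We write $d(S,S')$ for Hamming distance. Neighbors are datasets at distance one.
- **Mechanisms.** Outputs lie in a finite set $Y$. The law of $M(S)$ is $M_S$.
- **Constants.** The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Logarithms are natural, $n\ge2$ and $N\ge4$.

### 2.1 Trade-off Functions and Advantage Functions

The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. A mechanism is $f$-DP if $T(M_S,M_{S'})\ge f$ for all neighbors. As in [DRS22], we take $f$ to be symmetric, meaning $f=f^{-1}$. We exclude perfect privacy, $f(\alpha)=1-\alpha$. The functions for $(\varepsilon,\delta)$-DP and $\mu$-GDP are
$$
f_{\varepsilon,\delta}(\alpha)=\max\{0,\,1-\delta-e^\varepsilon\alpha,\,e^{-\varepsilon}(1-\delta-\alpha)\},\qquad G_\mu(\alpha)=\Phi\big(\Phi^{-1}(1-\alpha)-\mu\big).
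$$

**Definition 2.1.** An *advantage function* is a continuous, concave, nondecreasing function $A:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Write $\bar A(\alpha)=\alpha+A(\alpha)$. A mechanism *has advantage at most $A$* if
$$
M_S(E)\le\bar A\big(M_{S'}(E)\big)
$$
for all neighbors $S,S'$ and all $E\subseteq Y$.

The advantage function of $f$ is $A_f(\alpha)=\max\{1-f(t)-t:0\le t\le\min(\alpha,1)\}$. For a mechanism $M$ on $X^n$ and $m\ge n$, let $M\circ\mathrm{Sample}$ be the mechanism on $X^m$ that runs $M$ on a uniformly random ordered sample of $n$ records, drawn without replacement.

**Proposition 2.2** ([DRS22]).

(a) *A mechanism is $f$-DP if and only if it has advantage at most $A_f$.*

(b) *If $M$ has advantage at most $A$ and $d(S,S')\le k$, then $M_S(E)\le\bar A^{\circ k}(M_{S'}(E))$, where $\bar A^{\circ k}$ is the $k$-fold iterate.*

(c) *If $M$ has advantage at most $A$, then $M\circ\mathrm{Sample}$ has advantage at most $\frac nmA$.*

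To match these statements with their source, note that $A$ is the infimum of the lines $(e^\varepsilon-1)\alpha+\delta$ lying above it. Having advantage at most $A$ thus means satisfying all the corresponding $(\varepsilon,\delta)$ guarantees. Part (a) is then [DRS22, Proposition 2.12]. Part (b) follows by iteration, as in their Theorem 2.14. Part (c) is their Lemma 4.4: subsampling at rate $p$ turns $(\varepsilon,\delta)$ into $(\log(1+p(e^\varepsilon-1)),\,p\delta)$.

### 2.2 The Group Profile

**Definition 2.3.** The *group profile* and the *irregularity* of $A$ are
$$
D_A(\alpha)=\min\{k\ge0:\bar A^{\circ k}(\alpha)\ge\tfrac12\},\qquad
\kappa_A=\max\Big\{1,\ \sup_{0<\alpha\le1/4}\frac{D_A(\alpha)}{\log(1/\alpha)}\min\Big\{1,\frac{A(\alpha)}\alpha\Big\}\Big\},
$$
with $\min\emptyset=\infty$. When $A=A_f$, we write $D_f$ and $\kappa_f$.

Iterating $1-f$ gives the same profile. Indeed, $1-f$ and $\bar A_f$ agree up to the fixed point of $f$, and both are at least $1/2$ beyond it.

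The ratio $A(\alpha)/\alpha$ is the rate at which one record can increase a probability $\alpha$. The irregularity compares this rate, capped at one, with the average logarithmic rate on the way from $\alpha$ to $1/2$.

**Lemma 2.4.** *Every advantage function has the following properties.*

(a) *For $\lambda\ge1$, we have $A(\lambda\alpha)\le\lambda A(\alpha)$ and $\bar A^{\circ k}(\lambda\alpha)\le\lambda\bar A^{\circ k}(\alpha)$.*

(b) *For $0<\alpha\le1/4$, we have $A(\alpha)/\alpha\ge\log(1/\alpha)/(2D_A(\alpha))$.*

(c) *For $0<\alpha\le1/2$, we have $D_A(\alpha/2)\le D_A(\alpha)+D_A(1/4)$. Consequently, $\kappa_A\le2D_A(1/4)$.*

We use part (a) without further comment. Part (c) shows that $\kappa_f$ is bounded whenever $f$ allows a constant total variation distance between neighbors. In particular, $\kappa_{f_{1,\delta}}\le2$. Pure and Gaussian DP have bounded irregularity however small their parameters are.

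**Proposition 2.5.** *Let $\varepsilon,\mu\in(0,1]$ and $0\le\delta\le\varepsilon^2/4$. Uniformly over $0<\alpha\le1/4$,*
$$
D_{f_{\varepsilon,\delta}}(\alpha)\asymp\frac{\min\{\log(1/\alpha),\log(1/\delta)\}}{\varepsilon},\qquad
D_{G_\mu}(\alpha)=\Big\lceil\frac{\Phi^{-1}(1-\alpha)}\mu\Big\rceil\asymp\frac{\sqrt{\log(1/\alpha)}}{\mu}.
$$
*Moreover, $\kappa_{f_{\varepsilon,0}}\le C$ and $\kappa_{G_\mu}\le C$.*

### 2.3 Statistical Tasks and a Lower Bound

Following [BGH+23], a *statistical task* consists of a family of distributions $P$ on $X$ and, for each $P$, a set $Y_P\subseteq Y$ of acceptable answers. A mechanism solves the task with $n$ samples and error $\gamma$ if, for every $P$ in the family, its output on $S\sim P^n$ lies in $Y_P$ with probability at least $1-\gamma$. This covers estimation, testing and learning problems on finite spaces.

**Definition 2.6.** The *exchange rate* $R_{n,N}(f,g)$ is the least integer $R\ge1$ with the following property. Every task with $|Y|\le N$ that can be solved under $f$-DP with $n$ samples and error $1/10$ can be solved under $g$-DP with $Rn$ samples and error $1/5$.

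**Proposition 2.7.** *If $n\ge100D_f(1/N)$, then $R_{n,N}(f,g)\ge\rho_N(f,g)/400$.*

The proof is the usual packing argument, written for general trade-off functions. The task is to identify a label held by a small fraction of the population.

## 3 A Converse to Group Privacy

We now show that no task is much more expensive to convert than identifying a label. Section 3.1 states the results, Section 3.2 develops the main inequality, and Section 3.3 constructs the simulating mechanism.

### 3.1 An Exchange Theorem

**Theorem 3.1.** *Let $f\ge f_{1,n^{-2}}$ and $n\ge CD_f(1/N)$. For every trade-off function $g$,*
$$
\frac1{400}\,\rho_N(f,g)\ \le\ R_{n,N}(f,g)\ \le\ C\kappa_f\,\rho_N(f,g).
$$
*For the upper bound, the condition on $n$ can be weakened to $n\ge C$.*

The assumption on $f$ says that it implies $(1,n^{-2})$-DP, a customary minimum requirement. Consider two guarantees that satisfy the hypotheses and have bounded irregularity. By the theorem, they are interchangeable at constant cost exactly when their group profiles agree up to a constant on $[1/N,1/4]$.

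The upper bound follows from a stronger statement that makes no reference to a task.

**Theorem 3.2.** *Let $M:X^n\to Y$ be $f$-DP, where $f\ge f_{1,n^{-2}}$ and $|Y|\le N$. For every $g$ and every $\gamma\in(0,1/2]$, there is a $g$-DP mechanism $M'$ on*
$$
m\le C\log(1/\gamma)\,\kappa_f\,\rho_N(f,g)\,n
$$
*records such that, for every $S\in X^m$,*
$$
\mathrm{TV}\big(M'_S,\ (M\circ\mathrm{Sample})_S\big)\le\gamma+30/\sqrt n.
$$

When $S\sim P^m$, the subsample has law $P^n$. Thus $M'$ reproduces the output distribution of $M$, up to the stated error, for every population $P$. It therefore also reproduces the risk of $M$ for every loss with values in $[0,1]$. Taking $\gamma=1/20$ and using Proposition 2.7 gives Theorem 3.1.

Most of the work goes into the following proposition, in which the number of outputs plays no role.

**Proposition 3.3.** *Let $A,B$ be advantage functions with $A(n^{-2})\le3n^{-2}$, and put*
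$$
\eta=\inf\{\alpha>0:A(\alpha)\le3\alpha\}.
$$
*Suppose that $\rho\ge1$ satisfies*
$$
D_B(\alpha)\le\rho D_A(\alpha)\quad\text{whenever }0<\alpha\le\tfrac14\text{ and }D_A(\alpha)\le3n+D_A(\eta).\tag{2}
$$
*If $M$ on $X^n$ has advantage at most $A$, then some mechanism on at most $C\kappa_A\rho n$ records has advantage at most $B$ and is within total variation $30/\sqrt n$ of $M\circ\mathrm{Sample}$ on every dataset.*

### 3.2 Group Privacy for Groups Chosen from the Output

In this subsection, $M$ has advantage at most $A$, and $\eta>0$ is such that
$$
\bar A(\alpha)\le4\alpha+3\eta\qquad\text{for all }\alpha\ge0.\tag{3}
$$
Fix an integer $L\ge1$, put $m=160Ln$, and let $S\in X^m$. Let $I=(I_1,\dots,I_n)$ be a uniformly random sequence of distinct indices in $[m]$, which we also treat as a set. Let $Z=M(S_I)$, and write $p_S$ for its law.

We first remove the small part of $M$ that depends heavily on a single record. Fix $x_0\in X$. For $V\in X^n$, let $V^{(l)}$ be $V$ with its $l$th record replaced by $x_0$, and define
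$$
M^-_V(y)=\min\{M_V(y),\,4M_{V^{(1)}}(y),\dots,4M_{V^{(n)}}(y)\}.
$$
By (3), each of the $n$ constraints removes mass at most $3\eta$. Hence
$$
\|M_V-M^-_V\|_1\le3n\eta.\tag{4}
$$
Put
$$
p^-_S=\mathbb E\,M^-_{S_I},\qquad p^0_S=\frac1n\sum_{l=1}^n\mathbb E\,M_{(S_I)^{(l)}}.
$$
Call an output $y$ *light* for $S$ if $p_S(y)\le2p^-_S(y)$ and $p^0_S(y)\le5p_S(y)$.

**Lemma 3.4.** *The outputs that are not light have $p_S$-probability at most $9n\eta$. If $y$ is light, then for every $U\subseteq[m]$,*
$$
\mathbb E\big[M^-_{S_I}(y)\,|I\cap U|\big]\le\frac{|U|}{2L}\,p^-_S(y).\tag{5}
$$

*Proof.* Where $p_S>2p^-_S$, we have $p_S\le2(p_S-p^-_S)$. By (4), these outputs have probability at most $6n\eta$. For $E=\{p^0_S>5p_S\}$, averaging (3) gives
$$
5p_S(E)\le p^0_S(E)\le4p_S(E)+3\eta,
$$
so $p_S(E)\le3\eta$. This proves the first claim.

The dataset $(S_I)^{(l)}$ does not depend on $I_l$. Given the other indices, $I_l$ equals a fixed $i$ with probability at most $1/(m-n+1)\le2/m$. Therefore, for light $y$,
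$$
\mathbb E\big[M^-_{S_I}(y)\mathbf 1\{i\in I\}\big]\le4\sum_l\mathbb E\big[M_{(S_I)^{(l)}}(y)\mathbf 1\{I_l=i\}\big]\le\frac{8n}m\,p^0_S(y)\le\frac{80n}m\,p^-_S(y).
$$
Summing over $i\in U$ gives (5). ∎

**Theorem 3.5.** *Let $1\le j\le n$, and let $E$ be a set of light outputs. For each $y\in E$, choose any group $U_y\subseteq[m]$ with $|U_y|\le jL$. Then*
$$
p_S(E)\le4ne^{2j}\,\bar A^{\circ j}\Big(\frac1n\,\mathbb P[Z\in E,\ I\cap U_Z=\emptyset]\Big).
$$

The proof removes the sampled members of the group one at a time. Its one-step inequality (6) is a version, for sampling without replacement, of the recursion that Mahloujifar, Melis and Chaudhuri [MMC24] use to audit $f$-DP in one run.

*Proof.* Put $P_k=\mathbb P[Z\in E,\ |I\cap U_Z|=k]$. Obtain $I'$ from $I$ by replacing a uniformly chosen entry with a uniformly chosen index outside $I$. The pair $(I,I')$ is exchangeable, and $d(S_I,S_{I'})\le1$. For $1\le k\le j$, consider
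$$
E_{I,I'}=\{y\in E:\ |I\cap U_y|=k,\ |I'\cap U_y|=k-1\}.
$$
To move from $k$ to $k-1$, the removed index must lie in $U_y$ and the new index must not. The reverse move must introduce an index of $U_y$. Hence
$$
\mathbb E\,M_{S_I}(E_{I,I'})\ge\frac kn\cdot\frac{m-n-jL}{m-n}P_k\ge\frac k{2n}P_k,\qquad
\mathbb E\,M_{S_{I'}}(E_{I,I'})\le\frac{jL}{m-n}P_{k-1}\le\frac jnP_{k-1}.
$$
Apply the privacy of $M$ to each fixed pair $(I,I')$, and then use Jensen's inequality. This gives
$$
\frac k{2n}P_k\le\bar A\Big(\frac jnP_{k-1}\Big)\le j\,\bar A\Big(\frac{P_{k-1}}n\Big).\tag{6}
$$
Since $2j/k\ge1$, induction yields
$$
\frac{P_k}n\le\frac{(2j)^k}{k!}\,\bar A^{\circ k}\Big(\frac{P_0}n\Big),\qquad\text{so}\qquad\sum_{k=0}^jP_k\le ne^{2j}\bar A^{\circ j}\Big(\frac{P_0}n\Big).
$$
Finally, (5) and Markov's inequality show that every $y\in E$ satisfies
$$
\mathbb P[Z=y,\ |I\cap U_y|\le j]\ge p^-_S(y)/2\ge p_S(y)/4.
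$$
Thus $p_S(E)\le4\sum_{k\le j}P_k$. ∎

### 3.3 Proof of the Simulation Theorem

The construction has two parts. First, Theorem 3.5 shows that most outputs are stable, in the sense that changing a group of records cannot reduce their probability too quickly. Second, we extend each stable output to all other datasets, with a weight that decays along the iterates of the target guarantee.

Taking a weighted envelope over datasets is familiar from the extension lemma for pure DP [BCSZ18] and the inverse sensitivity mechanism [AD20]. The iterates of a trade-off function also define the canonical noise distributions of [AV23].

*Proof of Proposition 3.3.* We may assume $n>900$, since otherwise a constant mechanism suffices. Write $\kappa=\kappa_A$, and note that $\eta\le n^{-2}$.

**Step 1: Comparing the two guarantees.** For positive $\alpha\in[\eta,1/4]$, we have $A(\alpha)/\alpha\le3$. The definition of $\kappa$, assumption (2) and Lemma 2.4(b) give
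$$
\frac{A(\alpha)}\alpha\le\frac{3\kappa\log(1/\alpha)}{D_A(\alpha)}\le\frac{3\kappa\rho\log(1/\alpha)}{D_B(\alpha)}\le6\kappa\rho\,\frac{B(\alpha)}\alpha.
$$
On $[1/4,1]$, we have $A\le4A(1/4)$ and $B\ge B(1/4)$. Therefore
$$
A\le24\kappa\rho B\quad\text{on }[\eta,1].\tag{7}
$$
If $\eta=0$, Proposition 2.2(c) finishes the proof.

Assume now that $\eta>0$. Then $A(\eta)=3\eta$, so (3) holds and $D_A(\eta)\le\kappa\log(1/\eta)$. Also, $\bar A(\alpha)\ge4\alpha$ for $\alpha\le\eta$. Put $\beta=\eta^{1/4}$, so that $\beta\le n^{-1/2}<1/30$ and $n\eta\le\beta^2$. Since $D_B(\beta)\le\rho D_A(\eta)$, Lemma 2.4(b) gives
$$
B(\beta)\ge\frac\beta{8\kappa\rho}.\tag{8}
$$

Iterate the target guarantee backward from $\beta$:
$$
\alpha_0=\beta,\qquad\alpha_{k+1}=\min\{t\ge0:\bar B(t)\ge\alpha_k\}.
$$
This sequence may reach zero. Whenever $\alpha_{k+1}>0$, we have $\bar B(\alpha_{k+1})=\alpha_k$. Set
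$$
\ell=2\lceil36\kappa\rho\rceil,\qquad L=4\ell,\qquad v_k=\alpha_k/\beta,\qquad h_j=v_{j\ell}.
$$
By (8) and concavity, $B(t)\ge t/(8\kappa\rho)$ for $t\le\beta$. Thus
$$
\alpha_{k+1}\le\frac{\alpha_k}{1+1/(8\kappa\rho)}\le e^{-8/\ell}\alpha_k,\qquad\text{and hence}\qquad h_j\le e^{-8j}.\tag{9}
$$
We use the notation of Section 3.2 with this value of $L$.

**Step 2: Most outputs are stable.** Let $\nu$ be the law of $M(x_0,\dots,x_0)$. Call $y$ *stable* for $S$ if it is light and satisfies both
$$
\mathbb P[Z=y,\ I\cap U=\emptyset]\ge h_j\,p_S(y)\quad\text{for all }1\le j\le n\text{ and }|U|\le jL,\tag{10}
$$
$$
\nu(y)\ge h_n\,p_S(y).\tag{11}
$$
We claim that
$$
p_S(\{y:y\text{ is not stable for }S\})\le12\beta.\tag{12}
$$

Let $e_j$ be the probability of the light outputs that violate (10) for a given $j$. If $h_j=0$, then $e_j=0$. Otherwise, choose a violating group for each such output. Theorem 3.5 gives
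$$
e_j\le4ne^{2j}\,\bar A^{\circ j}(h_je_j/n).\tag{13}
$$

Suppose first that $j\le\frac1{16}\log(1/\eta)$. By (3), $\bar A^{\circ j}(u)\le4^j(u+\eta)$. So (9) and (13) give
$$
e_j\le4e^{4j}(e^{-8j}e_j+n\eta),\qquad\text{whence}\qquad e_j\le5e^{4j}n\eta.
$$
Each of these bounds is at most $5\beta$, and their sum is at most $6\beta$.

Suppose next that $j>\frac1{16}\log(1/\eta)$, and put $k=j\ell/2$. By (9),
$$
h_j=\alpha_{2k}/\beta\le e^{-4j}\alpha_k/\beta\le\alpha_k.
$$
Since $\alpha_k>0$, we have $\bar B^{\circ k}(\alpha_k)=\beta<1/2$, and so $D_B(\alpha_k)>k\ge36\kappa\rho j$. On the other hand, $3j+D_A(\eta)\le19\kappa j$. If $D_A(\alpha_k)$ were at most $3j+D_A(\eta)$, then (2) would apply and give $D_B(\alpha_k)\le19\kappa\rho j$, a contradiction.

It follows that $\bar A^{\circ3j}(\alpha_k)<\eta$. Each iteration below $\eta$ multiplies its argument by at least four, so $\bar A^{\circ j}(h_j)\le16^{-j}\eta$. Now (13) gives $e_j\le4n\eta\,2^{-j}$. These terms sum to at most $4n\eta$.

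Finally, let $E$ be the set on which (11) fails. Ordinary group privacy gives
$$
p_S(E)\le\bar A^{\circ n}(\nu(E))\le n\bar A^{\circ n}(h_np_S(E)/n).
$$
This implies (13) with $j=n$ and $p_S(E)$ in place of $e_n$, so the same argument gives $p_S(E)\le5\beta$. Including the outputs that are not light, the total is at most $11\beta+13n\eta\le12\beta$. This proves (12).

**Step 3: Extending the stable outputs.** Define
$$
a_S(y)=p^-_S(y)\,\mathbf 1\{y\text{ is stable for }S\},\qquad w(r)=v_{\lfloor r/2\rfloor}v_{\lceil r/2\rceil},
$$
$$
q_S(y)=\max\Big\{h_n\nu(y),\ \max_{S'\in X^m}w\big(d(S,S')\big)\,a_{S'}(y)\Big\}.
$$
For $r=d(S,S')$, the following inequalities hold pointwise:
$$
\begin{aligned}
v_{\lceil r/2\rceil}\,a_{S'}&\le p^-_S&&\text{if }r\le L,\\
v_{\lceil r/2\rceil}\,a_{S'}&\le p_S&&\text{if }L<r\le nL,\\
w(r)\,a_{S'}&\le h_n\nu&&\text{if }r>nL.
\end{aligned}\tag{14}
$$
To check them, let $y$ be stable for $S'$, and let $U$ be the set of positions where $S$ and $S'$ differ. If $I$ avoids $U$, then $S_I=S'_I$.

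- If $r\le L$, then (5) gives $p^-_S(y)\ge(1-\frac r{2L})\,a_{S'}(y)$. By (9), $v_{\lceil r/2\rceil}\le e^{-16r/L}\le1-\frac r{2L}$.
- If $L<r\le nL$, then (10) with $j=\lceil r/L\rceil$ gives $p_S(y)\ge h_ja_{S'}(y)$. Here $j\ell\le r/2$, so $v_{\lceil r/2\rceil}\le h_j$.
- If $r>nL$, then $w(r)\le h_n^2$, and (11) applies.

In particular, $a_S\le q_S\le p_S+h_n\nu$. By (4), (9) and (12),
$$
\|q_S-p_S\|_1\le12\beta+3n\eta+h_n\le14/\sqrt n<1/2.\tag{15}
$$

**Step 4: Privacy of the extension.** We show that, for neighbors $S,\tilde S$ and every $E\subseteq Y$,
$$
q_S(E)-q_{\tilde S}(E)\le66\,B\big(q_{\tilde S}(E)\big).\tag{16}
$$
As $B$ is nondecreasing, we may assume that $q_S>q_{\tilde S}$ throughout $E$.

Let $y\in E$. Then $q_S(y)>h_n\nu(y)$. By (14), $q_S(y)=w(r)a_{S'}(y)$ for some $S'$ at distance $r\le nL$ from $S$. Put
$$
k_y=\lfloor r/2\rfloor,\qquad\theta_y=v_{\lceil r/2\rceil}a_{S'}(y)/\beta.
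$$
The function $w$ is nonincreasing, $w(r+1)=v_{k_y+1}v_{\lceil r/2\rceil}$, and $d(\tilde S,S')\le r+1$. Together with (14), this gives
$$
q_S(y)=\theta_y\alpha_{k_y},\qquad q_{\tilde S}(y)\ge\theta_y\alpha_{k_y+1},\qquad0<\theta_y\le p_S(y)/\beta.
$$
By construction, $\alpha_k-\alpha_{k+1}\le B(\alpha_{k+1})$. For nonempty $F\subseteq E$, let $\Theta=\sum_{y\in F}\theta_y$. Jensen's inequality yields
$$
q_S(F)-q_{\tilde S}(F)\le\sum_{y\in F}\theta_yB(\alpha_{k_y+1})\le\Theta B\Big(\frac{q_{\tilde S}(F)}\Theta\Big)\le\max\Big\{1,\frac{p_S(F)}\beta\Big\}B\big(q_{\tilde S}(F)\big).\tag{17}
$$

Let $E_0$ consist of the outputs in $E$ that are stable for both datasets, and let $E_1=E\setminus E_0$. By (3) and (12),
$$
p_S(E_1)\le12\beta+48\beta+3\eta\le61\beta.
$$
So (17) bounds the contribution of $E_1$ by $61B(q_{\tilde S}(E))$. If $p_S(E_0)\le5\beta$, it also bounds the contribution of $E_0$ by $5B(q_{\tilde S}(E))$, and (16) follows.

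Suppose instead that $p_S(E_0)>5\beta$. By (3), $u:=p_{\tilde S}(E_0)\ge\beta$. On $E_0$, we have $q_{\tilde S}\ge p^-_{\tilde S}\ge p_{\tilde S}/2$. We also have $q_S\le p^-_S$ there. For $r\le L$, this is the first line of (14). For $r>L$, the second line gives $q_S\le v_{\lfloor r/2\rfloor}p_S\le p_S/2\le p^-_S$.

The record on which $S$ and $\tilde S$ differ is sampled with probability $n/m$. Hence (4) and Proposition 2.2(c) give
$$
q_S(E_0)-q_{\tilde S}(E_0)\le p^-_S(E_0)-p^-_{\tilde S}(E_0)\le p_S(E_0)-p_{\tilde S}(E_0)+\frac nm\,3n\eta\le\frac nm\big(A(u)+\beta\big).
$$
By (7) and (8), the last expression is at most $32\kappa\rho B(u)/(160L)$. Since $u\le2q_{\tilde S}(E)$ and $L\ge\kappa\rho$, this is at most $B(q_{\tilde S}(E))$. Thus (16) holds in this case too.

**Step 5: Normalizing.** By (15), $z_S=q_S(Y)$ lies in $[1/2,2]$, and the law $q_S/z_S$ is within total variation $14/\sqrt n$ of $p_S$. Put $x=q_{\tilde S}(E)/z_{\tilde S}$. Apply (16) to $E$, and also to $Y$ with the two datasets interchanged:
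$$
\frac{q_S(E)}{z_S}-x=\frac{q_S(E)-q_{\tilde S}(E)}{z_S}+x\,\frac{z_{\tilde S}-z_S}{z_S}\le132B(2x)+132xB(2)\le528B(x).
$$
Subsampling once more, at rate $1/528$, gives advantage at most $B$. Two nested uniform subsamples form a uniform subsample, so the total variation bound persists. The number of records is $528\cdot160Ln\le C\kappa\rho n$. ∎

*Proof of Theorem 3.2.* The assumption on $f$ gives $A_f(n^{-2})\le en^{-2}\le3n^{-2}$. Put $a=\gamma/N$ and $B(\alpha)=A_g(\alpha+a)$. Since $B\ge A_g$,
$$
D_B(\alpha)\le D_g(\alpha)\le\rho_N(f,g)D_f(\alpha)\qquad\text{for }1/N\le\alpha\le1/4.
$$

For smaller $\alpha$, use the identity $\bar B^{\circ k}(0)+a=\bar A_g^{\circ k}(a)$. The right-hand side reaches $1/2$ after $D_g(a)$ steps. Because $A_g$ is nondecreasing, it reaches $3/4\ge1/2+a$ within $D_g(1/4)$ further steps. By Lemma 2.4(c), for $\alpha<1/N$,
$$
D_B(\alpha)\le D_B(0)\le\big(2+\lceil\log_2(1/\gamma)\rceil\big)D_g(1/N)\le C\log(1/\gamma)\,\rho_N(f,g)\,D_f(\alpha).
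$$
Proposition 3.3 therefore supplies a mechanism with advantage at most $B$ on the required number of records.

With probability $\gamma$, replace its output by a uniform element of $Y$. A nonempty event that had probability $x$ now has probability at least $(1-\gamma)x+a$. On a neighboring dataset, its probability is larger by at most
$$
(1-\gamma)A_g(x+a)\le A_g\big((1-\gamma)x+a\big).
$$
The resulting mechanism is $g$-DP by Proposition 2.2(a). The replacement costs at most $\gamma$ in total variation. ∎

## 4 Application: Pure, Gaussian and Approximate Privacy

### 4.1 Optimal Conversions

Substituting Proposition 2.5 into (1) and applying Theorem 3.1 gives the following rates.

**Corollary 4.1.** *Let $\varepsilon,\varepsilon',\mu'\in(0,1]$, $0<\mu\le c/\sqrt{\log n}$, $\delta\le n^{-2}$ and $1/N\le\delta'\le\min\{\delta,\varepsilon'^2/4\}$. If $n\ge CD_f(1/N)$, then $R_{n,N}(f,g)$ is, up to universal constants, the larger of $1$ and the entry below.*

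| Source $f$ | Target $\varepsilon'$-DP | Target $\mu'$-GDP | Target $(\varepsilon',\delta')$-DP |
|---|---|---|---|
| $\varepsilon$-DP | $\varepsilon/\varepsilon'$ | $\varepsilon/\mu'$ | $\varepsilon/\varepsilon'$ |
| $\mu$-GDP | $\dfrac{\mu\sqrt{\log N}}{\varepsilon'}$ | $\mu/\mu'$ | $\dfrac{\mu\sqrt{\log(1/\delta')}}{\varepsilon'}$ |
| $(1,\delta)$-DP | $\dfrac{\log N}{\varepsilon'\log(1/\delta)}$ | $\dfrac1{\mu'}\Big(1+\dfrac{\sqrt{\log N}}{\log(1/\delta)}\Big)$ | $\dfrac{\log(1/\delta')}{\varepsilon'\log(1/\delta)}$ |

Ordinary subsampling already attains the first row. In the last row, the new sample size is linear in $n$, compared with the nearly quadratic conversion of [BGH+23]. The denominator $\log(1/\delta)$ shows how much the original guarantee is worth. For example, $(1,\delta)$-DP converts to $1$-GDP at constant cost whenever $\log N\le\log^2(1/\delta)$.

For a Gaussian source, the dependence on $N$ can be removed. The next result extends the quadratic relation of [BS16] from query release to arbitrary statistical tasks, in the stated range of $\mu$. The proofs for the rest of this section are in Appendix B.

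**Corollary 4.2.** *Let $0<\mu\le c/\sqrt{\log n}$ and $0<\varepsilon\le1$. For every $\mu$-GDP mechanism $M$ on $n$ records, there is an $\varepsilon$-DP mechanism on at most*
$$
C(n+\mu^2n^2)/\varepsilon
$$
*records that is within total variation $30/\sqrt n$ of $M\circ\mathrm{Sample}$ on every dataset. This order is optimal when $\mu^2n\ge1$ and $n\ge C$.*

### 4.2 Two Separations

For the source $(\varepsilon,\delta)$-DP with small $\varepsilon$, the two bounds in Theorem 3.1 can differ by a factor of order $1/\varepsilon$. The next result determines the rate when $\delta$ is to be reduced substantially. The answer does not depend on the source parameter $\varepsilon$.

**Theorem 4.3.** *Let $\varepsilon,\varepsilon'\in(0,1]$, $0<\delta\le n^{-2}$, $0\le\delta'\le\varepsilon'^2/4$ and $n\ge C\log(1/\delta)/\varepsilon$. Put $s=\min\{\log(1/\delta'),\log N\}$, and suppose that $s\ge C\log(1/\delta)$. Then*
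$$
R_{n,N}(f_{\varepsilon,\delta},f_{\varepsilon',\delta'})\asymp\frac{s}{\varepsilon'\log(1/\delta)}.
$$

Take $\varepsilon'=\varepsilon$, $\delta=n^{-2}$, $\delta'=\delta^C$ and $N\ge1/\delta'$. The two group profiles agree up to a constant, but the exchange rate has order $1/\varepsilon$, which can be as large as a multiple of $n/\log n$. Thus the factor $\kappa_f$ in Theorem 3.1 is attained.

The assumption $f\ge f_{1,n^{-2}}$ is also needed, even within the Gaussian family.

**Proposition 4.4.** *Fix $0<\mu'<\mu\le1$. Then $\rho_N(G_\mu,G_{\mu'})\le\lceil\mu/\mu'\rceil$ for every $N$. Nevertheless, there are arbitrarily large $n$ and $N$ for which*
$$
R_{n,N}(G_\mu,G_{\mu'})\ge c\,\exp\big((\mu-\mu')\sqrt{2\log n}\big).
$$

Consequently, halving the GDP parameter has constant cost when $\mu\le c/\sqrt{\log n}$, and unbounded cost when $\mu$ is fixed and $n$ grows.

## 5 Discussion

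Group privacy is usually applied to show that a task needs many samples. We have shown that it also controls how many samples suffice when one guarantee is exchanged for another. For sources of bounded irregularity that imply $(1,n^{-2})$-DP, the worst-case cost of any conversion is determined by the two group profiles.

Three questions remain. First, Section 4.2 exhibits two obstructions that the group profile does not detect, and we do not have a formula for the exchange rate that covers every source. Second, our mechanism maximizes over all datasets and has large constants. It would be useful to know which algorithms admit an efficient simulation at the same rate. Third, the exchange rate is a worst case over tasks. Particular estimation problems can be much cheaper to convert, and it is open which features of a problem determine its own rate.

## A Technical Details in Section 2

*Proof of Lemma 2.4.* The functions $A$ and $\bar A^{\circ k}$ are concave and nonnegative at zero, which gives (a).

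Starting from $\alpha$, each iteration multiplies the current value by at most $1+A(\alpha)/\alpha\le e^{A(\alpha)/\alpha}$. Hence
$$
D_A(\alpha)\,\frac{A(\alpha)}\alpha\ge\log\frac1{2\alpha}\ge\frac12\log\frac1\alpha,
$$
which is (b).

For (c), put $k=D_A(1/4)$. By (a), $\bar A^{\circ k}(\alpha/2)\ge2\alpha\bar A^{\circ k}(1/4)\ge\alpha$. This proves the first assertion. Iterating it gives $D_A(\alpha)\le k\log_2(1/\alpha)$ for $\alpha\le1/4$, and thus $\kappa_A\le2k$. ∎

*Proof of Proposition 2.5.* Put $\delta_1=\delta/(e^\varepsilon-1)$, so that $\delta/2\le\delta_1\le\sqrt\delta/2\le1/4$. Iterating $\alpha\mapsto e^\varepsilon\alpha+\delta$ gives
$$
D_{f_{\varepsilon,\delta}}(\alpha)=\Big\lceil\frac1\varepsilon\log\frac{1/2+\delta_1}{\alpha+\delta_1}\Big\rceil,
$$
which has the stated order. For $\delta=0$, the bound $A_f(\alpha)/\alpha\le2\varepsilon$ then gives $\kappa_f\le C$.

For GDP, put $z=\Phi^{-1}(1-\alpha)\asymp\sqrt{\log(1/\alpha)}$. The $k$th iterate of $1-G_\mu$ at $\alpha$ is $\Phi(k\mu-z)$, which gives the profile. By log-concavity of $\Phi$,
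$$
\log\frac{\Phi(\mu-z)}{\Phi(-z)}\le\mu\,\frac{\Phi'(z)}{\Phi(-z)}\le\mu(z+1).
$$
Thus $\min\{1,A_f(\alpha)/\alpha\}\le2\mu(z+1)$, and again $\kappa_f\le C$. ∎

*Proof of Proposition 2.7.* Fix $\alpha\in[1/N,1/4]$. Put $K=\lceil1/\alpha\rceil$, $D=D_f(1/K)$ and $\theta=100D/n$. Under $P_y$, for $y\in[K]$, a record equals $y$ with probability $\theta$ and is blank otherwise. The task is to output $y$.

We first give an $f$-DP solution. Let $c_y$ count the records equal to $y$, and let $c_*$ count the nonblank records. Put
$$
z=\max\big\{0,\ \lfloor\max_y(2c_y-c_*)/2\rfloor\big\}.
$$
When $z\ge1$, the maximizing label is unique, and we call it the leader. Changing one record changes $z$ by at most one. If $z\ge1$ on two neighboring datasets, they have the same leader.

Let $\pi_0=1/K$ and $\pi_{i+1}=1-f(\pi_i)$. When $z=0$, output a uniform label. Otherwise, output the leader with probability $\pi_z$, and a uniform other label with the remaining probability.

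Two neighboring output laws are either equal or equivalent, as a testing problem, to Bernoulli laws with parameters $\pi_i$ and $\pi_{i+1}$. Their trade-off function is the broken line through $(0,1)$, $(\pi_i,f(\pi_i))$ and $(1,0)$, which lies above $f$ by convexity. Symmetry of $f$ handles the reverse order. The mechanism is therefore $f$-DP.

We have $\pi_D\ge1/2$. Symmetry gives $f(f(a))\le a$, so if $1-f$ maps $a$ to $b$, it maps $1-b$ to at least $1-a$. Hence a further $D_f(1/20)\le4D$ iterations reach $19/20$, and $\pi_{5D}\ge19/20$. Under $P_y$, Chebyshev's inequality gives $\mathbb P[c_y<10D]\le1/81$. The error is thus below $1/10$.

Now suppose that a $g$-DP mechanism solves the task with $m$ samples and error $1/5$. Some label $y$ has probability at most $1/K$ on the blank dataset. By group privacy, it has probability below $1/2$ on every dataset with fewer than $D_g(1/K)$ nonblank records. Under $P_y$, Markov's inequality gives
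$$
\frac45\le\frac12+\frac{m\theta}{2D_g(1/K)},\qquad\text{so}\qquad\frac mn\ge0.006\,\frac{D_g(1/K)}{D}.
$$
Finally, $D_g(1/K)\ge D_g(\alpha)$ and $D\le D_f(\alpha/2)\le2D_f(\alpha)$. Taking the supremum over $\alpha$, and recalling that $R_{n,N}\ge1$, completes the proof. ∎

## B Omitted Proofs in Section 4

*Proof of Corollary 4.2.* Apply Proposition 3.3 with $A=A_{G_\mu}$ and $B=A_{f_{\varepsilon,0}}$. For small enough $c$, the inequality in the proof of Proposition 2.5 gives $A(n^{-2})\le3n^{-2}$. Here $\eta>0$, because $A(\alpha)/\alpha\to\infty$ as $\alpha\to0$.

By Lemma 2.4(b) and Proposition 2.5,
$$
\log(1/\eta)\le6D_A(\eta)\le C\sqrt{\log(1/\eta)}/\mu.
$$
Hence $D_A(\eta)\le C/\mu^2$. Also, $D_B(\alpha)/D_A(\alpha)\asymp\mu^2D_A(\alpha)/\varepsilon$. So (2) holds with $\rho=C(1+\mu^2n)/\varepsilon$, which gives the upper bound.

For optimality, apply Proposition 2.7 with $\log N$ equal to a sufficiently small constant multiple of $\mu^2n^2$. The exchange rate is then at least $c\mu^2n/\varepsilon$. ∎

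*Proof of Theorem 4.3.* For the upper bound, regard the source as $(1,\delta)$-DP and apply Theorem 3.1. For the lower bound, we construct a task with many secrets, each known to few individuals.

**The task.** Put $W=\lfloor n/10\rfloor$, $j=\lceil50\log(4/\delta)\rceil$, $H=\lceil\delta^{-3}\rceil$ and $Q=\lfloor\sqrt N\rfloor$. The hypotheses give $j\le W$ and $HQ+1\le N$.

There are $j$-element sets $\Gamma_1,\dots,\Gamma_H\subseteq[W]$ such that, for every $U\subseteq[W]$ with $|U|\ge0.8W$,
$$
|\Gamma_h\cap U|\ge0.7j\quad\text{for all but at most }\delta H/2\text{ indices }h.\tag{18}
$$
To see this, choose the sets independently and uniformly. For fixed $U$, Hoeffding's inequality for sampling without replacement shows that each set fails with probability at most $e^{-j/50}\le\delta/4$. More than $\delta H/2$ of them fail with probability at most $e^{-H\delta^2/8}<2^{-W}$. A union bound over $U$ gives (18).

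A population is specified by secrets $\sigma_1,\dots,\sigma_H\in[Q]$. A record consists of a uniform identifier $u\in[W]$ and the values $\sigma_h$ for all $h$ with $u\in\Gamma_h$. The output space is $([H]\times[Q])\cup\{\perp\}$, and the acceptable answers are the pairs $(h,\sigma_h)$.

**An $(\varepsilon,\delta)$-DP solution.** We use the propose-test-release method [DL09]. In an arbitrary dataset, let the *ballot* of an identifier be the first record carrying it, if there is one. Changing one record changes at most two ballots.

Call $h$ *firm* if more than $j/2+2$ ballots from $\Gamma_h$ report the same value for $\sigma_h$. Call a dataset *safe* if at most $\delta H/2$ indices are not firm. Let $\Delta(S)$ be the distance from $S$ to the nearest unsafe dataset.

The mechanism first tests whether
$$
\Delta(S)+\mathrm{Lap}(1/\varepsilon)>\log(1/\delta)/\varepsilon.
$$
If the test passes, it chooses $h$ uniformly and outputs $h$ together with the value reported by more than $j/2$ ballots from $\Gamma_h$. If the test fails or there is no such value, it outputs $\perp$.

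The test is $\varepsilon$-DP. On an unsafe dataset, it passes with probability $\delta/2$. On a safe dataset, changing one record changes the law of the second stage by at most $\delta/2$ in total variation. In either case, the $(\varepsilon,\delta)$-DP inequality holds against every neighbor.

In a sample of size $n$, at least $0.9W$ identifiers appear, except with probability at most $10e^{-10}$. After any $W/20$ changes to such a sample, at least $0.8W$ correct ballots remain. By (18), $\Delta(S)>W/20\ge2\log(1/\delta)/\varepsilon$. The test then fails with probability at most $\delta/2$, and the second stage errs with probability at most $\delta/2$. The total error is below $1/10$.

**The lower bound.** Consider an $(\varepsilon',\delta')$-DP mechanism on $m$ samples, and draw the secrets independently and uniformly. Put $k=\lfloor s/(4\varepsilon')\rfloor$, and suppose that $m\le kW/(6j)$.

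The number of records containing a given secret is binomial with mean at most $k/6$. By a Chernoff bound and a union bound, all these counts are at most $k$, except with probability $H2^{-k}\le1/10$.

Condition on identifiers for which this holds, and fix $h$. Overwriting every copy of $\sigma_h$ by $1$ changes at most $k$ records and makes the dataset independent of $\sigma_h$. On the altered dataset, the output equals $(h,\sigma_h)$ with probability at most $1/Q$. Group privacy, summed over $h$, bounds the conditional success probability by
$$
He^{k\varepsilon'}\Big(\frac1Q+\frac{\delta'}{\varepsilon'}\Big)\le3He^{-s/4}\le\frac1{10}.
$$
The overall success probability is therefore at most $1/5$. Any solution must use
$$
m>\frac{kW}{6j}\ge\frac{c\,ns}{\varepsilon'\log(1/\delta)}
$$
samples. ∎

*Proof of Proposition 4.4.* The bound on $\rho_N$ follows from the formula for $D_{G_\mu}$. For the separation, write $f=G_\mu$ and $g=G_{\mu'}$. We use a form of the private sampling problem of [RSSS21]. Let $N$ be divisible by four. The population is uniform on a set $U\subseteq[N]$ of size $N/4$, and the task is to output an element of $U$.

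Put $n=\lceil9/A_f(1/N)\rceil$. Output a uniformly chosen record with probability $0.9$, and a uniform element of $[N]$ otherwise. Every nonempty event has probability at least $0.1/N$. One record changes that probability by at most $0.9/n\le A_f(0.1/N)$. So the mechanism is $f$-DP, and its error is at most $1/10$.

Now consider a $g$-DP mechanism on $m$ samples, and draw $U$ uniformly. Given the sample, each unobserved element lies in $U$ with probability at most $1/4$. If the $i$th record is replaced by an independent copy, the output equals the original $i$th record with probability at most $4/N$. By privacy and Jensen's inequality, the actual output equals that record with probability at most $\bar A_g(4/N)\le4\bar A_g(1/N)$. Error at most $1/5$ therefore requires
$$
\frac45\le\frac14+4m\bar A_g(1/N),\qquad\text{so}\qquad R_{n,N}(f,g)\ge\frac{A_f(1/N)}{80\,\bar A_g(1/N)}.
$$
For fixed $\mu$, the Gaussian tail estimate gives
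$$
\bar A_{G_\mu}(1/N)\sim A_{G_\mu}(1/N)\sim N^{-1}\exp\big(\mu\sqrt{2\log N}-\mu^2/2\big)\qquad\text{as }N\to\infty.
$$
In particular, $n\to\infty$, and $n\le N$ for large $N$. Substituting these estimates completes the proof. ∎
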